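# Conformal Prediction without Test Labels: Certifying Coverage under Distribution Shift with Random Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction loses its coverage guarantee under distribution shift, and unlabeled test data cannot restore it in general. Existing label-free guarantees therefore tie the test distribution to the calibration distribution. We show that, with many classes, no such tie is needed if the class frequencies have a known random component. Our model starts from an arbitrary unknown distribution $Q$ with $N$ classes. Its class probabilities are multiplied by observed, bounded, i.i.d. weights of mean one and variance $v$, drawn independently of $Q$ and of the predictor. Deploying a predictor on a random subset of its labels is one example. From $m$ unlabeled inputs, we construct prediction sets with finite-sample coverage for every $Q$. If $Q$ gives each class probability $O(1/N)$ and there are polynomially many candidate thresholds, our sets match an oracle of average size $\lambda\ge1$ up to a coverage slack of order

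$$\min\Big\{1,\ \sqrt{\frac{\lambda\log N}{mv}}+\Big(\frac{\lambda^2\log N}{Nv}\Big)^{1/3}\Big\}.$$

For a fixed coverage level and weight bound, this rate is minimax optimal when $v\ge N^{-1/2}$ and $\lambda$ is at most a small multiple of $N$.

## 1 Introduction

Conformal prediction (CP) [2] turns the scores of a classifier into prediction sets with guaranteed coverage, provided that calibration and test data are exchangeable. When they are not, one would like to repair the sets with unlabeled test inputs, which are cheap to collect.

Correia and Louizos [1] proposed to do this without specifying the type of shift. They place the unknown distribution of test scores between two auxiliary distributions computed from unlabeled data, and use these to bound the *total coverage gap*, the coverage error averaged over all levels. Their guaranteed construction uses the smallest and largest score of each input, and does not tighten as data accumulate. Their tighter construction has no guarantee.

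There is a basic obstruction. A label-free procedure that is valid for all test distributions must output $(1-\alpha)N$ of the $N$ labels on average [7, Theorem 3.1]. Its output depends only on the inputs, so this is true even when the classifier happens to be perfect. The usual response is to restrict the shift.

We instead leave the relation between inputs and labels unrestricted, and assume that the class frequencies contain an observed random factor that is independent of that relation and of the predictor. In this model we make three contributions.

1. We give a label-free lower confidence bound on coverage. It holds for every underlying distribution, uniformly over any finite family of predictors, and yields valid prediction sets at all levels.
2. When no class has probability much larger than $1/N$, the bound is accurate to the rate displayed in the abstract. This controls the total coverage gap, and lets us select a nearly best predictor without any labels.
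3. We prove a matching lower bound for $v\ge N^{-1/2}$. In the range stated in the abstract, the optimal slack vanishes exactly when $\lambda\ll\sqrt{Nv/\log N}$ and $m\gg\lambda\log N/v$.

Section 2 sets up the model and Section 3 states the main results. Section 4 applies them to learning. Sections 5 to 7 contain related work, a discussion and our conclusions.

## 2 Background

### 2.1 Conformal Prediction and the Total Coverage Gap

Let $\mathcal Y=\{1,\dots,N\}$ with $N\ge2$. A *predictor* is a measurable map $C$ from inputs $x\in\mathcal X$ to subsets of $\mathcal Y$. A score function $s$ defines the nested predictors $C_t(x)=\{y:s(x,y)\le t\}$, with $C_\infty(x)=\mathcal Y$. Split CP and its reweighted variants output $\hat C_\alpha=C_{\hat t_\alpha}$, where $\hat t_\alpha$ is a quantile of the calibration scores.

A procedure is *valid* at level $\alpha$ if $\mathbb P(Y_*\in\hat C_\alpha(X_*))\ge1-\alpha$ for a test point $(X_*,Y_*)$. We measure its error over all levels by

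$$\Delta=\int_0^1\big|\mathbb P(Y_*\in\hat C_\alpha(X_*)\mid\text{data})-(1-\alpha)\big|\,d\alpha .$$

This is the total coverage gap of [1], except that we condition on the data and compare with the nominal level.

### 2.2 Random Class Weights

The following assumption is in force throughout.

**Assumption 2.1.** Let $Q$ be any distribution on $\mathcal X\times\mathcal Y$ with $Q(y):=Q(Y=y)>0$ for all $y$. After $Q$ and the candidate predictors are fixed, weights $w_1,\dots,w_N\in[0,\kappa]$ are drawn i.i.d. with mean $1$ and variance $v>0$. The test distribution is

$$Q_w(dx,y)=\frac{w_y\,Q(dx,y)}{\sum_z w_zQ(z)},$$

with $Q_w=Q$ if all weights vanish. Given $w$, the pairs $(X_1,Y_1),\dots,(X_m,Y_m),(X_*,Y_*)$ are i.i.d. from $Q_w$. The learner knows $\kappa$ and $v$, and observes $w$ and $X_1,\dots,X_m$.

Nothing relates $Q$ to the distribution on which the model was trained or calibrated. We call $Q$ *balanced* if $Q(y)=1/N$ for all $y$. Two examples illustrate the assumption.

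**Random vocabulary.** Each label is selected for deployment with probability $K/N<1$. Unselected labels never occur, but the model can still score them, so they act as decoys. Here $w_y\in\{0,N/K\}$ and $v=(N-K)/K$. Random label sets are a standard model for identification problems [10]. One may also select exactly $K$ labels. Since $K$ is a mode of the binomial distribution, this multiplies the failure probabilities in Theorems 3.2 and 3.3 by at most $N+1$.

**Known class frequencies.** If $Q$ is balanced, class $y$ has test frequency $w_y/\sum_zw_z$, and no label needs to be absent. The assumption then says that how common a class is has nothing to do with how its inputs look or are scored. An unbalanced $Q$ adds an unknown label shift on top.

## 3 Theoretical Results

All proofs are in Appendix A. For a predictor $C$, write

$$\operatorname{cov}_w(C)=Q_w(Y\in C(X)),\qquad \operatorname{cov}(C)=Q(Y\in C(X)),\qquad \lambda(C)=\max\{1,\mathbb E_Q|C(X)|\}.$$

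For numbers $f_y$ and a set $U\subseteq\mathcal Y$, write $f(U)=\sum_{y\in U}f_y$. Fix a finite family $\mathcal C$ of predictors and $\delta\in(0,1)$, and put

$$\psi_y=\frac{w_y-1}{v},\qquad \rho=\frac{\kappa}{v},\qquad \ell=2\log\frac{|\mathcal C|(N+1)^4}{\delta}.$$

Since $1+v=\mathbb Ew_y^2\le\kappa$, we have $\rho>1$, $|\psi_y|\le\rho$ and $\mathbb E\psi_y^2\le\rho$.

### 3.1 Lower Bound on Coverage without Labels

Let $a_{yz}=Q(Y=y,\,z\in C(X))$. The coverage $\operatorname{cov}(C)$ is the trace of this matrix. Unlabeled data reveal how often each label $z$ appears in a prediction set, a frequency proportional to $\sum_yw_ya_{yz}$. Since $\mathbb E[\psi_zw_y]=\mathbf 1\{y=z\}$,

$$\mathbb E\sum_z\psi_z\sum_yw_ya_{yz}=\operatorname{cov}(C).$$

This is Hutchinson's trace estimator [17], with the class weights as the probe vector. We get only one probe, however, and a single label that appears in most sets can ruin the estimate. We therefore count each label only once, by taking the union of the prediction sets of a batch.

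**Definition 3.1 (Coverage certificate).** Let $C^b(x)=C(x)$ if $|C(x)|\le b$, and $C^b(x)=\emptyset$ otherwise. Let $U_{k,b}=\bigcup_{i\le k}C^b(X_i)$. The certificate $\hat c(C)$ is the following number, clipped to $[0,1]$:

$$\max_{\substack{1\le k\le\min(m,N)\\ 1\le b\le N}}\ \frac{\psi(U_{k,b})-8\sqrt{\rho\ell\,|U_{k,b}|}-5\rho\ell}{k}.$$

**Theorem 3.2 (Validity).** *For every $Q$, with probability at least $1-\delta$,*

$$\hat c(C)\le\operatorname{cov}_w(C)\qquad\text{for all }C\in\mathcal C.$$

The difficulty is that $U_{k,b}$ is generated by the same weights that we sum over it. Lemma A.1 shows that the labels placed in the union by *other* classes nevertheless behave almost like a fixed set.

For a batch of size $k$, the noise in the certificate is about $\sqrt{\lambda/(kv)}$, and overlap between the sets costs about $k\lambda/N$. Balancing the two subject to $k\le m$ leads to

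$$r(\lambda)=\sqrt{\frac{\rho\lambda\ell}{m}}+\Big(\frac{\rho\lambda^2\ell}{N}\Big)^{1/3}.$$

**Theorem 3.3 (Accuracy).** *Suppose that $Q(y)\le\gamma/N$ for all $y$. There is a constant $c_1=c_1(\kappa,\gamma)$ such that, with probability at least $1-\delta$,*

$$\hat c(C)\ge\max\{\operatorname{cov}(C),\operatorname{cov}_w(C)\}-c_1\,r(\lambda(C))\qquad\text{for all }C\in\mathcal C.$$

Computing the certificate requires neither $\gamma$ nor $\lambda(C)$.

### 3.2 Upper Bound on the Total Coverage Gap

Let $\mathcal T$ be a finite set of thresholds chosen independently of $w$ and of the test data, such as all floating-point numbers. Take $\mathcal C=\{C_t:t\in\mathcal T\}$ and define

$$\hat F^{\uparrow}(t)=\max_{t'\in\mathcal T,\ t'\le t}\hat c(C_{t'}),\qquad \hat t_\alpha=\min\{t\in\mathcal T:\hat F^\uparrow(t)\ge1-\alpha+\delta\},\qquad \hat C_\alpha=C_{\hat t_\alpha},\tag{1}$$

where $\max\emptyset=0$ and $\min\emptyset=\infty$. By Theorem 3.2, the distribution with CDF $\hat F^\uparrow$ and remaining mass at $+\infty$ stochastically dominates the test scores with probability at least $1-\delta$. It is thus an auxiliary distribution in the sense of [1].

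**Corollary 3.4.** *For every $Q$ and every $\alpha\in(0,1)$, the procedure (1) is valid. Suppose further that $Q(y)\le\gamma/N$ for all $y$. Fix $t_0\in\mathcal T$ and let $\varepsilon=\delta+c_1r(\lambda(C_{t_0}))$.*

*(a) If $\operatorname{cov}(C_{t_0})\ge1-\alpha+\varepsilon$, then $\mathbb E|\hat C_\alpha(X_*)|\le\mathbb E|C_{t_0}(X_*)|+\delta N$.*

*(b) Let $\alpha_0=1-\operatorname{cov}_w(C_{t_0})$. Let $\xi$ be the largest increment of $\operatorname{cov}_w(C_t)$ along the thresholds $t\le t_0$ in $\mathcal T$, starting from the value zero. With probability at least $1-2\delta$,*

$$\Delta\le\varepsilon+\xi+\alpha_0^2/2 .$$

### 3.3 Optimality

The next theorem applies to all procedures. They may be randomized, need not threshold a score, and may use unlimited labeled data from a fixed source distribution. Put

$$r_*=\min\Big\{1,\ \sqrt{\frac{\lambda\log N}{mv}}+\Big(\frac{\lambda^2\log N}{Nv}\Big)^{1/3}\Big\}.$$

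**Theorem 3.5 (Lower bound).** *Fix $\alpha\in(0,1)$ and $\kappa>1$. There are $c_2,c_3,N_0>0$ such that the following holds for all $N\ge N_0$, $m\ge1$, $\lambda\ge1$ and every weight distribution with $v\ge N^{-1/2}$.*

*There are a finite input space and a predictor $C^*$, with $|C^*(x)|\le\lambda$ for all $x$, with this property. Every procedure that is valid at level $\alpha$ for all balanced $Q$ satisfies*

$$\mathbb E|\hat C(X_*)|\ge\min\{\lambda N^{1/4},\,c_3N\}$$

*for some balanced $Q$ with $\operatorname{cov}(C^*)\ge1-\alpha+c_2r_*$.*

To combine the two bounds, fix $d\ge1$. Call a slack $\varepsilon$ *achievable at size $\lambda$* if, for every score function and every $\mathcal T$ with $|\mathcal T|\le N^d$, some procedure satisfies both of the following for all balanced $Q$:

- It is valid at level $\alpha$.
- Its expected size is at most $2\lambda$ whenever some $t\in\mathcal T$ has $\lambda(C_t)\le\lambda$ and $\operatorname{cov}(C_t)\ge1-\alpha+\varepsilon$.

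**Corollary 3.6 (Minimax rate).** *Let $N$ be large, $v\ge N^{-1/2}$ and $1\le\lambda<c_3N/2$. The infimum of the achievable slacks is of order $r_*$, with constants depending only on $\alpha$, $\kappa$ and $d$.*

## 4 Learning

The family $\mathcal C$ need not be nested. It may contain different models, prompts or input normalizations, so the certificate can also serve as an objective for test-time adaptation.

**Algorithm 1: Label-free calibration and selection**

*Input:* weights $w$, unlabeled inputs $X_1,\dots,X_m$, family $\mathcal C$, error probability $\delta$.

1. Set $\psi_y=(w_y-1)/v$ for every label.
2. For each $C\in\mathcal C$ and $b\le N$, pass once through the first $\min(m,N)$ inputs, updating $|U_{k,b}|$ and $\psi(U_{k,b})$.
3. Compute $\hat c(C)$ as in Definition 3.1.
4. To calibrate, return $\hat C_\alpha$ from (1). To select a predictor, return $\hat C\in\arg\max_C\hat c(C)$.

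**Corollary 4.1.** *Suppose that $Q(y)\le\gamma/N$ for all $y$ and $\lambda(C)\le\lambda$ for all $C\in\mathcal C$. With probability at least $1-2\delta$,*

$$\operatorname{cov}_w(\hat C)\ge\max_{C\in\mathcal C}\operatorname{cov}_w(C)-c_1r(\lambda).$$

For ordinary classifiers, $\lambda=1$ and coverage is accuracy. Under these assumptions, a finite hypothesis class can therefore be learned agnostically with no labeled example. The excess error is $O\big(\sqrt{\ell/(mv)}+(\ell/(Nv))^{1/3}\big)$.

## 5 Related Work

Weighted CP handles covariate shift [3, 6] and label shift [4], each of which keeps one conditional distribution fixed. Barber et al. [5] allow general shifts, with a coverage loss expressed through total variation distances. The label-free guarantees of Siahkali et al. [9] and Doula [7] depend, respectively, on the size of the shift and on a surrogate that tracks the true scores. Impossibility results for unrestricted shifts appear in [7, 8]. Our question, the total coverage gap and the use of a dominating score distribution all come from [1]. We know of no earlier label-free guarantee with vanishing slack that leaves all class-conditional distributions unrestricted.

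Known class frequencies have been used before to evaluate classifiers. Donmez et al. [11] estimate error rates by maximum likelihood under parametric noise models, and Y. Lu et al. [13] transport predictions to the label marginal. N. Lu et al. [12] learn binary classifiers from two unlabeled datasets with different known class priors. We use a single dataset and average over the classes instead. Zheng et al. [10] study random label sets, but with labeled test data. Our independence assumption is close in spirit to the one behind the trace method for causal discovery [18].

In the random vocabulary example, $\psi(U)$ counts selected labels minus a multiple of the decoys. Such counts are the basis of target–decoy search in proteomics [14] and have been used in record linkage [15]. The standard finite-sample analysis of such counts, as for knockoffs [16], treats the null signs as independent coin flips given the ranking. Here the selection of a label also changes which inputs are observed, as in randomized experiments with unknown interference [19]. We handle this dependence by combining decoupling over a random subset [20] with the random-parity representation of an OR [21].

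## 6 Discussion

**Number of samples.** With $n$ labeled test points, Hoeffding's inequality gives a slack of order $\sqrt{\log N/n}$. Each unlabeled input thus does the work of about $v/\lambda$ labeled ones, until the cube-root term takes over. Our lower bound for that term holds even if the distribution of test inputs is known exactly.

**Prediction set sizes.** A severe shift can make the oracle sets large. Our sets remain valid in that case, but may contain every label. Theorem 3.5 shows that, in the worst case, no procedure can track the oracle with vanishing slack once $\lambda$ reaches the order of $\sqrt{Nv/\log N}$.

**Limitations.** Assumption 2.1 holds by design when the vocabulary is randomized after the predictor and the class-conditional distributions are fixed. Otherwise it is a modeling assumption. It excludes a classifier fitted to the realized weights, and scores renormalized over the selected labels. Our constants are not optimized and are too large for a thousand classes, so the certificate as stated is aimed at much larger label sets. We report no experiments.

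## 7 Conclusion

An observed random class imbalance, independent of the shift and of the predictor, lets unlabeled data certify coverage with no link between the calibration and test distributions. We gave a certificate that is valid for every underlying distribution, and determined the optimal slack for balanced ones. In this model, the value of unlabeled data is governed by the variance of the class weights and by the size of the prediction sets relative to the square root of the number of classes.

## A Proofs

### A.1 Two Lemmas

We generate the sample in continuous time. Given $w$, let each class $y$ emit points according to an independent Poisson process of intensity $w_yQ(dx,y)\,d\theta$, where $\theta\ge0$ is time. Let $\omega_y$ consist of $w_y$ and this process. The $\omega_y$ are independent. If $w\ne0$, the merged points in order of arrival are i.i.d. from $Q_w$, and we take them as $(X_i,Y_i)_{i\ge1}$.

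For a fixed predictor $C$, define

$$V_k=\bigcup_{i\le k}\big(C(X_i)\setminus\{Y_i\}\big),$$

with $V_k=\emptyset$ if $w=0$. We use repeatedly that $e^x\le1+x+x^2$ for $x\le1$. This gives

$$\mathbb Ee^{\eta\zeta}\le\exp\big(\eta\,\mathbb E\zeta+\eta^2\,\mathbb E\zeta^2\big)\qquad\text{if }|\zeta|\le\rho\text{ and }0\le\eta\le1/\rho.\tag{2}$$

**Lemma A.1.** *Let $\zeta_y$ be a function of $\omega_y$ with $|\zeta_y|\le\rho$, $\mathbb E\zeta_y^2\le\rho$ and $\mathbb E\zeta_y\le a$. With probability at least $1-N(N+1)e^{-\ell}$,*

$$\zeta(V_k)\le a|V_k|+4\sqrt{\rho\ell|V_k|}+4\rho\ell\qquad\text{for all }k\le N.$$

*Proof.* We first show that any bounded functions $f_y$ of $\omega_y$ with $\mathbb Ee^{f_y}\le1$ satisfy

$$\mathbb E\max_{k\le N}\exp\big(f(V_k)/4\big)\le N+1.\tag{3}$$

Let $\mathcal N_k(z)=\{Y_i:i\le k,\ z\in C(X_i),\ Y_i\ne z\}$. This set does not contain $z$, and it is nonempty exactly when $z\in V_k$. Let $S$ be an independent, uniformly random subset of $\mathcal Y$, and put

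$$W_k(S)=\{z\notin S:\ |\mathcal N_k(z)\cap S|\text{ is odd}\}.$$

A nonempty set meets $S$ in an odd number of points with probability $1/2$. For $\mathcal N_k(z)$, this event is independent of $\{z\notin S\}$. Hence $\mathbb P_S(z\in W_k(S))=\frac14\mathbf 1\{z\in V_k\}$, and $f(V_k)/4=\mathbb E_Sf(W_k(S))$. By Jensen's inequality, the left side of (3) is at most

$$\mathbb E_S\,\mathbb E\max_{k\le N}e^{f(W_k(S))}.$$

Fix $S$. The set $W_k(S)$ depends only on those of the first $k$ points whose label is in $S$. These are the first $j$ points emitted by the classes in $S$, for some $0\le j\le N$. So every $W_k(S)$ belongs to a list of at most $N+1$ subsets of $\mathcal Y\setminus S$, and the list is determined by $(\omega_y)_{y\in S}$. Conditionally on these variables, each listed set $W$ has $\mathbb Ee^{f(W)}\le1$ by independence. Summing over the list proves (3).

By (2), we may take $f_y=\eta\zeta_y-\eta a-\eta^2\rho$ for any $0<\eta\le1/\rho$. By Markov's inequality, except with probability $(N+1)e^{-\ell}$,

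$$\zeta(V_k)\le a|V_k|+\eta\rho|V_k|+4\ell/\eta\qquad\text{for all }k\le N.$$

Take a union bound over $\eta_n=\min\{1/\rho,\,2\sqrt{\ell/(\rho n)}\}$ for $n=1,\dots,N$, and use $n=|V_k|$. The case $V_k=\emptyset$ is trivial. ∎

**Lemma A.2.** *Let $w$ be a single weight, $\psi=(w-1)/v$ and $x\ge0$. Let $\beta\in\{0,1\}$ satisfy $\mathbb P(\beta=1\mid w)=1-e^{-xw}$. Then*

$$xe^{-\kappa x}\le\mathbb E[\psi\beta]\le\mathbb E\beta\le x\qquad\text{and}\qquad\mathbb E[\psi^2\beta]\le\rho\,\mathbb E\beta .$$

*Proof.* Let $\phi(w)=1-e^{-xw}$, and let $w'$ be an independent copy of $w$. Since $\phi'\ge xe^{-\kappa x}$ on $[0,\kappa]$,

$$\mathbb E[\psi\beta]=\frac{\mathbb E[(w-w')(\phi(w)-\phi(w'))]}{2v}\ge xe^{-\kappa x}.$$

Next write $\phi(w)=wg(w)$, where $g$ is nonincreasing by concavity. We have $\mathbb E[(\psi-1)w]=0$, and $\psi-1$ has the sign of $w-(1+v)$. Therefore

$$\mathbb E[(\psi-1)\beta]=\mathbb E\big[(\psi-1)\,w\,(g(w)-g(1+v))\big]\le0 .$$

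The bound $\mathbb E\beta\le x$ follows from $\phi(w)\le xw$. Finally, concavity gives $\phi(w)\ge w\phi(\kappa)/\kappa$, so $\mathbb E[\psi^2\beta]\le\phi(\kappa)/v\le\rho\,\mathbb E\beta$. ∎

For a fixed predictor $C$, let $T_z\in(0,\infty]$ be the first time at which class $z$ emits an input $x$ with $z\in C(x)$. For a fixed time $\theta$, put $\beta_z=\mathbf 1\{T_z\le\theta\}$ and $B_\theta=\{z:\beta_z=1\}$. Then $\beta_z$ is a function of $\omega_z$, and Lemma A.2 applies to it with

$$x_z=\theta\,Q(Y=z,\ z\in C(X)).$$

Let $U_k=\bigcup_{i\le k}C(X_i)$ and $B^{(k)}=\{Y_i:i\le k,\ Y_i\in C(X_i)\}$, so that $U_k=V_k\cup B^{(k)}$. Whenever $B_\theta=B^{(k)}$,

$$\psi(U_k)=\sum_{z\in V_k}\psi_z(1-\beta_z)+\psi(B_\theta).\tag{4}$$

### A.2 Proof of Theorem 3.2

If $w=0$, every $\psi_y$ is negative and every certificate is zero. So only $w\ne0$ matters. Fix one of the at most $N|\mathcal C|$ truncated predictors $C^b$, and use the notation of Section A.1 for it. Put $\tau=e^{-\ell/2}$.

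**A deterministic set of times.** The function $\theta\mapsto\sum_z\mathbb P(T_z\le\theta)$ is continuous and nondecreasing, starts at zero, and is bounded by $N$. Choose $0=\theta_0<\dots<\theta_M$, with $M\le N/\tau$, so that it grows by at most $\tau$ on each $(\theta_{j-1},\theta_j]$ and on $(\theta_M,\infty)$.

The $T_z$ are independent. Hence, except with probability $M\tau^2/2+\tau\le N\tau$, each bounded interval contains at most one of them and $(\theta_M,\infty)$ contains none. On this event every $B^{(k)}$ equals $B_{\theta_j}$ for some $j$.

**The first term of (4).** Fix $\theta=\theta_j$. By Lemma A.2, $\mathbb E[\psi_z(1-\beta_z)]=-\mathbb E[\psi_z\beta_z]\le0$. By Lemma A.1 with $a=0$, except with probability $N(N+1)e^{-\ell}$, the term is at most $4\sqrt{\rho\ell|V_k|}+4\rho\ell$ for all $k\le N$.

**The second term of (4).** Condition on $B_\theta$, which we may assume nonempty. The variables $\psi_z$ for $z\in B_\theta$ remain independent. By Lemma A.2, each has conditional mean at most $1$ and conditional second moment at most $\rho$. Apply (2) with $\eta=\min\{1/\rho,\sqrt{\ell/(\rho|B_\theta|)}\}$. Except with probability $e^{-\ell}$,

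$$\psi(B_\theta)\le|B_\theta|+2\sqrt{\rho\ell|B_\theta|}+\rho\ell .$$

**From covered labels to coverage.** Condition on $w$ and put $p=\operatorname{cov}_w(C^b)\le\operatorname{cov}_w(C)$. The size $|B^{(k)}|$ is at most the number of covered points among the first $k$, which is $\operatorname{Bin}(k,p)$. Let $n_0$ be the least positive integer with $n_0-\sqrt{2\ell n_0}>kp$. Bernstein's inequality gives

$$\mathbb P(\operatorname{Bin}(k,p)\ge n_0)\le\exp\Big(-\frac{(n_0-kp)^2}{2n_0}\Big)\le e^{-\ell}.$$

So $|B^{(k)}|\le kp+\sqrt{2\ell|B^{(k)}|}$ for all $k\le N$, except with probability $Ne^{-\ell}$.

**Conclusion.** Both $V_k$ and $B^{(k)}$ are subsets of $U_k$, and $\rho>1$. On the events above, (4) therefore gives

$$\psi(U_k)\le k\operatorname{cov}_w(C)+8\sqrt{\rho\ell|U_k|}+5\rho\ell\qquad\text{for all }k\le N.$$

The failure probability is at most

$$N\tau+(N/\tau+1)(N^2+N+1)\tau^2+N\tau^2\le(N+1)^3\tau .$$

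A union bound over the truncated predictors gives at most $|\mathcal C|(N+1)^4\tau=\delta$. ∎

### A.3 Proof of Theorem 3.3

Constants in $O(\cdot)$ depend only on $\kappa$ and $\gamma$. Fix $C$, and write $\lambda=\lambda(C)$ and $r=r(\lambda)$. We may assume that $r$ is below a small constant, since otherwise the claim holds for large $c_1$. Set

$$\theta=\frac{\rho\lambda\ell}{2r^2},\qquad b=\min\{N,\lfloor\lambda/r\rfloor\}.$$

The definition of $r$ gives

$$\theta\le m/2,\qquad \theta\lambda/N\le r/2,\qquad \ell/N\le r^3,\qquad \rho\lambda\ell=2r^2\theta.\tag{5}$$

By Markov's inequality, $\operatorname{cov}(C^b)\ge\operatorname{cov}(C)-r$. We use the notation of Section A.1 for $C^b$, and let $k$ be the number of points emitted by time $\theta$. Then $B_\theta=B^{(k)}$, so (4) holds. We establish five estimates.

1. Since $\sum_yQ(y)^2\le\gamma/N$, Hoeffding's inequality and (5) give, except with probability $4e^{-\ell}$,
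$$Z:=\sum_yw_yQ(y)=1+O(r),\qquad\sum_yw_y\,Q(Y=y,\,y\in C(X))=\operatorname{cov}(C)+O(r).$$
Hence $w\neq0$ and $\operatorname{cov}_w(C)=\operatorname{cov}(C)+O(r)$.

2. Given $w$, the count $k$ is Poisson with mean $\theta Z$. Except with probability $2e^{-\ell}$, we have $|k-\theta Z|\le\sqrt{2\theta Z\ell}+\ell$. Thus $k=\theta(1+O(r))$, and (5) gives $1\le k\le\min(m,N)$.

3. Given $w$, the points emitted by time $\theta$ have intensity at most $\kappa\theta Q$. Since $e^x-1\le2x$ on $[0,1]$,
$$\mathbb E\exp\Big(\frac1b\sum_{i\le k}|C^b(X_i)|\Big)\le\exp(2\kappa\theta\lambda/b).$$
Except with probability $e^{-\ell}$, we get $|U_k|\le2\kappa\theta\lambda+b\ell=O(\theta\lambda)$. By (5), $\sqrt{\rho\ell|U_k|}+\rho\ell=O(r\theta)$.

4. By Lemma A.2, the variable $\zeta_z=-\psi_z(1-\beta_z)$ has mean at most $x_z\le\theta\gamma/N$. By Lemma A.1, except with probability $N(N+1)e^{-\ell}$,
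$$\sum_{z\in V_k}\psi_z(1-\beta_z)\ge-\frac{\theta\gamma}{N}|U_k|-4\sqrt{\rho\ell|U_k|}-4\rho\ell=-O(r\theta).$$

5. The sum $\psi(B_\theta)=\sum_z\psi_z\beta_z$ has independent terms. By Lemma A.2, their means add up to at least $\theta\operatorname{cov}(C^b)e^{-\kappa\gamma\theta/N}$, and their second moments to at most $\rho\theta$. Apply (2) to $-\psi_z\beta_z$ with $\eta=\sqrt{\ell/(\rho\theta)}\le1/\rho$. Except with probability $e^{-\ell}$,
$$\psi(B_\theta)\ge\theta\operatorname{cov}(C^b)-O(r\theta).$$

By (4), the term of Definition 3.1 indexed by $(k,b)$ is at least

$$\frac{\theta\operatorname{cov}(C^b)-O(r\theta)}{\theta(1+O(r))}\ge\operatorname{cov}(C)-O(r).$$

The first estimate gives the same bound with $\operatorname{cov}_w(C)$. The failure probability is at most $(N^2+N+8)e^{-\ell}\le\delta/|\mathcal C|$, and a union bound over $\mathcal C$ finishes the proof. ∎

### A.4 Proof of Theorem 3.5

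For $\lambda\ge\sqrt{\kappa N}$ we have $r_*=1$. It therefore suffices to prove the bound $\lambda N^{1/4}$ for $\lambda\le\sqrt{\kappa N}$, and the bound $c_3N$ for $\lambda=\sqrt{\kappa N}$.

Put $n=\lfloor\lambda\rfloor$ and $\varepsilon=cr_*$, where $c=c_2$ is a small constant chosen at the end. Constants in $O(\cdot)$ depend only on $\alpha$ and $\kappa$. The notation $o(\cdot)$ refers to $N\to\infty$ with $c$ fixed, uniformly in $m$, $\lambda$ and the weight distribution. Since $N^{-1/2}\le v\le\kappa$,

$$\varepsilon\ge c\Big(\frac{\lambda^2}{\kappa N}\Big)^{1/3},\qquad\frac{\varepsilon^2N}{\lambda}\ge c^2\kappa^{-2/3}N^{1/3},\qquad\varepsilon^2Nv\ge c^2N^{1/6}.\tag{6}$$

**Construction.** Split $\mathcal Y$ into three parts:

- a set $A$ of size $\lfloor(1-\alpha-\varepsilon)N\rfloor$;
- a set $H$ made of $J=\lceil3\varepsilon N/n\rceil$ blocks $H_1,\dots,H_J$ of size $n$;
- the remainder $R$.

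For small $c$ and large $N$, we have $3\varepsilon N\le|H|\le4\varepsilon N$ and $|R|\ge\alpha N/2$. The inputs are symbols $e_y$ for $y\in A$, together with the integers $0,1,\dots,J$. Define

$$C^*(e_y)=\{y\},\qquad C^*(0)=\emptyset,\qquad C^*(j)=H_j\quad(1\le j\le J).$$

For $u\in[0,1]^J$, let $\pi_j=(1+u_j)/(4J)$ and $\pi_0=1-\sum_{j\ge1}\pi_j\ge1/2$. Define two balanced distributions $Q^{0,u}$ and $Q^{1,u}$ as follows.

- If $Y\in A$, then $X=e_Y$ under both.
- If $Y\in R$, then $X\sim\pi$ under both.
- If $Y\in H_j$, then $X=j$ under $Q^{1,u}$, and $X$ is uniform on $\{1,\dots,J\}$ under $Q^{0,u}$.

Under $Q^{1,u}$ we have $\operatorname{cov}(C^*)=(|A|+|H|)/N\ge1-\alpha+\varepsilon$. Write $\mathbb E_{i,u}$ for expectation when $Q=Q^{i,u}$. Let $F=|\hat C(X_*)|/N\in[0,1]$. It depends only on $w$, the $m+1$ inputs and the procedure's own randomness.

**Typical weights.** Put $d_j=w(H_j)-w(H)/J$. Let $G$ be the event that

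$$w(R)\ge\frac{\alpha N}4,\qquad\frac{w(A)}{w(\mathcal Y)}\le1-\alpha-\frac\varepsilon2,\qquad\sum_jd_j^2\le8\varepsilon Nv,\qquad\max_j|d_j|\le4\kappa(\sqrt{nv}+1)\log N .$$

We claim that $\mathbb P(G^c)=o(\varepsilon)$. By Hoeffding's inequality, $w(R)$, $w(A)$ and $w(\mathcal Y)$ are within $\kappa\sqrt{N\log N}=o(\varepsilon N)$ of their means, except with probability $6/N^2$. This gives the first two conditions.

For the other two, let $D_j=w(H_j)-n$. These are i.i.d. and centered, with $\mathbb ED_j^2=nv$ and $\mathbb ED_j^4\le3n^2v^2+\kappa^2nv$. Each $d_j$ is $D_j$ minus their average, so $\sum_jd_j^2\le\sum_jD_j^2$. By Chebyshev's inequality and (6),

$$\mathbb P\Big(\sum_jD_j^2>2Jnv\Big)\le\frac3J+\frac{\kappa^2}{Jnv}=o(\varepsilon),$$

and $2Jnv\le8\varepsilon Nv$. Bernstein's inequality gives $\max_j|D_j|\le2\kappa(\sqrt{nv}+1)\log N$ except with probability $2/N$. This proves the claim.

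**Validity forces large sets under $Q^{0,u}$.** Let $w\in G$ and consider an input $x\in\{0,\dots,J\}$ under $Q_w^{0,u}$. Given $X=x$, a label in $R$ has probability at most $\kappa/w(R)$. A label in $H$ has probability zero if $x=0$, and otherwise at most $(\kappa/J)/(w(R)\pi_x)$. So every label has conditional probability at most $16\kappa/(\alpha N)$. Validity implies

$$1-\alpha\le\mathbb P(G^c)+\Big(1-\alpha-\frac\varepsilon2\Big)+\frac{16\kappa}{\alpha}\,\mathbb E_{0,u}F .$$

For large $N$, it follows that

$$\mathbb E_{0,u}F\ge\frac{\alpha\varepsilon}{64\kappa}\qquad\text{for every }u.\tag{7}$$

We now transfer this bound to $Q^{1,u}$. Given $w\in G$, the input $j\ge1$ has probability

$$\frac{w(H)/J+w(R)\pi_j}{w(\mathcal Y)}\ \text{ under }Q^{0,u}_w,\qquad\frac{w(H_j)+w(R)\pi_j}{w(\mathcal Y)}\ \text{ under }Q^{1,u}_w.\tag{8}$$

Every other input has the same probability under both. In each of two cases we will prove

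$$\sup_u\mathbb E_{1,u}F\ge\Big(\frac{\alpha\varepsilon}{128\kappa}\Big)^2e^{-D}\qquad\text{with }D=O(c^2\log N).\tag{9}$$

**Case 1: the cube-root term of $r_*$ is the larger one, or $\lambda=\sqrt{\kappa N}$.** Here $\varepsilon^3Nv/n^2=O(c^3\log N)$. For $w\in G$, put $h_j=4Jd_j/w(R)$, so that $\sum_jh_j=0$. By (8), $Q^{0,u}_w$ and $Q_w^{1,u-h}$ have *the same input distribution* whenever $u$ and $u-h$ lie in $[0,1]^J$.

Since $|h_j|=O(\varepsilon|d_j|/n)$, on $G$ we have, for large $N$,

$$\sum_jh_j^2=O\Big(\frac{\varepsilon^3Nv}{n^2}\Big),\qquad\max_j|h_j|=O\Big(\frac{(\sqrt{nv}+1)\log^{4/3}N}{(Nnv)^{1/3}}\Big)\le N^{-1/7}.$$

The last step uses $N^{-1/2}\le nv=O(\sqrt N)$. Consequently $\sum_j|h_j|^5=O(N^{-3/7}\log N)=o(\varepsilon)$.

Draw the coordinates of $u$ independently with density $g(t)=630\,t^4(1-t)^4$, and write $\mathbf g$ for the product density. Let $I_j=[2|h_j|,\,1-2|h_j|]$ and $I=\prod_jI_j$. Both $g(t)$ and $g(t-h_j)$ have mass $O(|h_j|^5)$ outside $I_j$.

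For $t\in I_j$ and $\sigma=\min(t,1-t)$, we have $|g(t)-g(t-h_j)|=O(|h_j|\sigma^3)$ and $g(t-h_j)\ge\sigma^4$. Hence

$$\int_{I_j}\frac{g(t)^2}{g(t-h_j)}\,dt=\int_{I_j}\Big[\frac{(g(t)-g(t-h_j))^2}{g(t-h_j)}+2g(t)-g(t-h_j)\Big]dt\le1+O(h_j^2).$$

Taking the product over $j$ gives, on $G$,

$$\int_I\frac{\mathbf g(u)^2}{\mathbf g(u-h)}\,du\le e^{D}\qquad\text{with }D=O(\varepsilon^3Nv/n^2).$$

Let $\Phi(w,u)=\mathbb E_{0,u}[F\mid w]$. For $w\in G$ and $u\in I$, this also equals $\mathbb E_{1,u-h}[F\mid w]$. The event that $w\notin G$ or $u\notin I$ has probability $o(\varepsilon)$. By (7), the Cauchy–Schwarz inequality and $\Phi^2\le\Phi$,

$$\Big(\frac{\alpha\varepsilon}{128\kappa}\Big)^2\le\Big(\mathbb E\Big[\mathbf 1_G\int_I\Phi(w,u)\,\mathbf g(u)\,du\Big]\Big)^2\le e^D\,\mathbb E\Big[\mathbf 1_G\int_I\Phi(w,u)\,\mathbf g(u-h)\,du\Big]\le e^D\int\mathbb E_{1,u}[F]\,\mathbf g(u)\,du .$$

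This proves (9). The argument does not depend on $m$.

**Case 2: otherwise.** Here $m\varepsilon^2v/n=O(c^2\log N)$. Take $u=0$. By (8), for $w\in G$, the $\chi^2$-divergence of the input distribution of $Q^{0,0}_w$ from that of $Q^{1,0}_w$ is at most

$$\frac{4J}{w(R)^2}\sum_jd_j^2=O(\varepsilon^2v/n).$$

The likelihood ratio of the $m+1$ inputs therefore has second moment at most $e^D$, with $D=O(m\varepsilon^2v/n)$. By (7) and the Cauchy–Schwarz inequality,

$$\Big(\frac{\alpha\varepsilon}{128\kappa}\Big)^2\le\big(\mathbb E_{0,0}[F\mathbf 1_G]\big)^2\le e^D\,\mathbb E_{1,0}F,$$

which proves (9).

**Conclusion.** Choose $c$ so that $D\le\frac1{20}\log N$ in both cases. By (6) and (9), some $Q^{1,u}$ gives expected size at least a constant times $\lambda N^{1/3-1/20}$. This exceeds $\lambda N^{1/4}$ for large $N$. If $\lambda=\sqrt{\kappa N}$, then $\varepsilon=c$ and Case 1 gives $D=O(1)$, so the expected size is at least $c_3N$. ∎

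### A.5 Proofs of the Corollaries

*Proof of Corollary 3.4.* If $\alpha<\delta$, then $\hat C_\alpha=\mathcal Y$. Otherwise, on the event of Theorem 3.2, nestedness gives $\operatorname{cov}_w(\hat C_\alpha)\ge1-\alpha+\delta$. The marginal coverage is then at least $(1-\delta)(1-\alpha+\delta)\ge1-\alpha$.

(a) On the event of Theorem 3.3 we have $\hat t_\alpha\le t_0$. Its complement contributes at most $\delta N$ to the expected size.

(b) Work on both events, so that $\operatorname{cov}_w(\hat C_\alpha)\ge1-\alpha$ for all $\alpha$. If $\alpha\ge\alpha_0+\varepsilon$, let $t\le t_0$ be the first threshold with $\operatorname{cov}_w(C_t)\ge1-\alpha+\varepsilon$. Since $\lambda(C_t)\le\lambda(C_{t_0})$, Theorem 3.3 gives $\hat t_\alpha\le t$. The gap at level $\alpha$ is thus at most $\varepsilon+\xi$. If $\alpha<\alpha_0+\varepsilon$, the gap is at most $\alpha\le\varepsilon+(\alpha-\varepsilon)_+$. Integrating over $\alpha$ gives the claim. ∎

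*Proof of Corollary 3.6.* For balanced $Q$, symmetry of the weights gives $\mathbb EQ_w=Q$, so $\mathbb E|C_t(X_*)|\le\lambda(C_t)$. Take $\delta=1/N$, so that $\ell=O(\log N)$. By Corollary 3.4(a), the slack $1/N+c_1r(\lambda)$ is achievable, with expected size at most $\lambda+1\le2\lambda$. The slack $1$ is achievable vacuously. This gives the upper bound.

For the lower bound, apply Theorem 3.5 with the score $s(x,y)=\mathbf 1\{y\notin C^*(x)\}$ and $\mathcal T=\{0\}$. Since $\min\{\lambda N^{1/4},c_3N\}>2\lambda$, no slack up to $c_2r_*$ is achievable. ∎

*Proof of Corollary 4.1.* On the events of Theorems 3.2 and 3.3, every $C\in\mathcal C$ satisfies

$$\operatorname{cov}_w(\hat C)\ge\hat c(\hat C)\ge\hat c(C)\ge\operatorname{cov}_w(C)-c_1r(\lambda).\qquad∎$$
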